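# Local SGD Should Average Periodically and All at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In local SGD, $K$ workers run stochastic gradient descent separately and average their models at prescribed times. The analysis of the method allows arbitrary times, and even different times for different workers. The known guarantees are worst-case bounds that hold up to constants, so they do not say which choice is best.

We show that for least squares regression with a constant stepsize the simplest choice is exactly optimal. Consider any averaging protocol in which a worker synchronizes once per $H$ steps on average. It may use irregular, random or staggered times, subgroups of workers, or changing gossip matrices. No such protocol has a smaller long-run loss than averaging all workers every $H$ steps. This holds on each problem instance, for every feature distribution and all $K$ and $H$, provided the label noise is homoscedastic and the stepsize is small enough.

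For Gaussian and related features we also treat stepsizes at which a single worker diverges. There, periodic averaging has the best convergence factor among all protocols.

## 1 Introduction

Stochastic gradient descent (SGD) [13] minimizes a function $f\colon\mathbb R^d\to\mathbb R$ through the updates

$$x_{t+1}=x_t-\eta g_t,\qquad \mathbb E[g_t\mid x_t]=\nabla f(x_t).$$

*Local SGD* runs this recursion on $K$ workers and occasionally replaces their iterates by the average. Averaging requires communication, which is often the scarce resource.

Stich [15] proved that local SGD attains a linear speedup on strongly convex problems. His formulation is more general than the periodic scheme used in practice. The workers average at the times in an arbitrary set $\mathcal I_T$, and in his asynchronous variant worker $k$ has its own set $\mathcal I_T^k$. His bounds depend on these sets through their largest gap.

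This freedom suggests a question: *for a given problem and a given number of synchronizations, which sets are best?* An upper bound cannot answer it. Staggered and aligned sets can have the same gap, and a set with a worse bound may have a smaller error. Irregular choices deserve attention, since irregular *stepsizes* are well known to accelerate gradient descent on quadratics.

We answer the question for least squares regression. All sets should be the same arithmetic progression, and every synchronization should be a full average.

### 1.1 Contributions

We consider

$$f(x)=\tfrac12\,\mathbb E\big(\langle a,x-x^\star\rangle-\varepsilon\big)^2,\qquad \mathbb E[\varepsilon\mid a]=0,\qquad \mathbb E[\varepsilon^2\mid a]=\sigma^2,\tag{1}$$

and write $f^\star=f(x^\star)$. The feature vector $a\in\mathbb R^d$ has any distribution with finite fourth moments and $A=\mathbb E\,aa^\top\succ0$. A finitely supported distribution gives a finite sum. We measure the mean excess loss of the workers' iterates $x_t^k$,

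$$\mathcal E_T=\frac1{KT}\sum_{k=1}^K\sum_{t=0}^{T-1}\big(\mathbb Ef(x_t^k)-f^\star\big).$$

Theorem 2.2 shows that every averaging protocol with $\mathbb E\sum_k|\mathcal I_T^k|\le KT/H$ satisfies

$$\mathcal E_T(\text{protocol})\ \ge\ \mathcal E_T(\text{local SGD with period }H)-O(1/T),$$

uniformly over protocols. For $\sigma>0$ the right side tends to a positive limit, so no constant factor is lost. For Gaussian features, the same optimality holds for the averaged iterate (Corollary 2.3). Theorem 5.1 gives the corresponding result for the convergence factor at large stepsizes.

### 1.2 Related Work

Nonuniform synchronization times have been designed by optimizing upper bounds. This has led both to growing intervals [12, 14] and to shrinking ones [17]. Koloskova et al. [9] give upper bounds for local updates combined with changing gossip matrices, and our protocols have this form.

The known lower bounds concern the worst function in a class and hold up to constants or logarithms. Glasgow et al. [6] treat periodic local SGD. Woodworth et al. [20] and Novoselov et al. [11] treat arbitrary algorithms that communicate in common rounds. Their algorithms are more general than ours, but their bounds do not rank schedules on a given instance.

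On quadratics with uniformly bounded gradient variance, the guarantee for local SGD does not depend on the schedule [19]. In least squares the variance grows with the distance to $x^\star$, and the schedule matters. Jain et al. [8] analyze the two extremes, mini-batching and one-shot averaging, and Dieuleveut and Patel [3] bound the intermediate cases. Closest to our work, Vogels et al. [16] compute exact convergence rates of decentralized SGD for given topologies on an isotropic Gaussian problem. We optimize over all schedules and topologies, for arbitrary features. We know of no earlier result of this kind for local SGD. In queueing theory, Hajek [7] proved an analogous optimality of regular schedules.

Our proofs are self-contained but borrow several ideas. The second-moment operators are those of [2, 8]. Telescoping a quadratic potential comes from dissipativity theory [18]. The geometric-mean quantity in Lemma 3.4 is the capacity from matrix scaling [10], and the logarithmic potential in Appendix B goes back to [4]. Lemma A.1 is a reflection positivity argument, of the type used to prove periodicity of ground states [5].

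### 1.3 Outline

Section 2 defines protocols and states the main result, and Section 3 derives it from five lemmas. Section 4 gives a numerical example, and Section 5 treats large stepsizes. The remaining proofs are in the appendix.

## 2 Averaging Protocols

Throughout, $K\ge2$ and $H\ge1$ are integers, $T$ is a multiple of $H$, and $[T]=\{1,\dots,T\}$.

**Definition 2.1 (protocol).** A *protocol* consists of sets $\mathcal I_T^k\subseteq[T]$ with $T\in\mathcal I_T^k$ for $k\in[K]$, and doubly stochastic $K\times K$ matrices $W_1,\dots,W_T$, such that

$$(W_t)_{kk}=1\quad\text{whenever } t\notin\mathcal I_T^k .$$

A protocol may be random, but it is independent of the samples. A *synchronization* is a pair $(k,t)$ with $t\in\mathcal I_T^k$, and $N=\sum_k|\mathcal I_T^k|$ is their number. The protocol has *budget* $1/H$ if $\mathbb EN\le KT/H$.

> **Algorithm 1: SGD with an averaging protocol**
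>
> 1. Set $x_0^k=x_0$ for all $k\in[K]$.
> 2. For $t=1,\dots,T$, each worker $k$:
>    - draws a fresh independent sample and computes its gradient $g^k_{t-1}$ at $x_{t-1}^k$;
>    - sets $\tilde x_t^k=x_{t-1}^k-\eta g_{t-1}^k$;
>    - sets $x_t^k=\sum_l(W_t)_{kl}\,\tilde x_t^l$.

*Periodic local SGD* has $\mathcal I_T^k=\{H,2H,\dots,T\}$ for all $k$, with $W_t=\frac1K\mathbf 1\mathbf 1^\top$ at these times.

### 2.1 Why counting gaps is not enough

We begin with an informal explanation of the difficulty.

**Infinitely many workers.** Suppose that each synchronization reset a worker to $x^\star$. Its loss would then increase with the time since its last synchronization. The cost of a gap would be convex in its length, and equal gaps would be optimal by Jensen's inequality.

**Finitely many workers.** An average retains part of the error, and that error increases the gradient noise of every worker it later reaches. The cost of one gap therefore depends on the earlier gaps of all workers. The operators that transport the error do not commute, so the order of the gaps matters as well.

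### 2.2 Optimality Result and Discussion

Choose coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $L=\max_j\lambda_j$. On symmetric matrices, with the Frobenius inner product and norm, define the self-adjoint operators

$$\mathcal DX=(I-\eta A)X(I-\eta A),\qquad \mathcal PX=\mathbb E\big[(I-\eta aa^\top)X(I-\eta aa^\top)\big].$$

The operator norm condition $\|\mathcal P\|<1$ says that sequential SGD is mean-square stable. It holds, for example, if $\eta\|a\|^2\le1$ almost surely. Put

$$\Sigma=\eta^2\sigma^2A,\qquad V_h=\sum_{i=0}^{h-1}\mathcal P^i\Sigma .$$

**Theorem 2.2.** *Let $0<\eta\le\frac1{2L}$ and $\|\mathcal P\|<1$. Let $(\Phi,\Psi)$ be the unique solution of*

$$\Psi=\mathcal P^H\Phi+V_H,\qquad \Phi=\tfrac1K\Psi+\big(1-\tfrac1K\big)\mathcal D^H\Phi,\tag{2}$$

*and let*

$$\mathcal E^\star=\frac1{2H}\sum_{h=0}^{H-1}\langle A,\mathcal P^h\Phi+V_h\rangle .$$

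*There is a constant $c$, independent of $T$ and of the protocol, such that every protocol with budget $1/H$ satisfies*

$$\mathcal E_T\ \ge\ \mathcal E^\star-\frac cT,$$

*while periodic local SGD satisfies $\mathcal E_T\le\mathcal E^\star+c/T$.*

For Gaussian features, $\mathcal E_T$ also determines the error of the averaged iterate.

**Corollary 2.3.** *In the setting of Theorem 2.2, let $a\sim\mathcal N(0,A)$ and $\hat x_T=\frac1{KT}\sum_k\sum_{t<T}x_t^k$. Uniformly over protocols with budget $1/H$,*

$$\mathbb Ef(\hat x_T)-f^\star\ \ge\ \frac{d\sigma^2+2(d+1)\mathcal E^\star}{2KT}-O(T^{-2}).$$

*Periodic local SGD attains this bound up to $O(T^{-2})$.*

**Remark 2.4 (Mini-batches).** With local mini-batches of size $b$, replace $\mathcal P$ by $\frac1b\mathcal P+(1-\frac1b)\mathcal D$ and $\sigma^2$ by $\sigma^2/b$. Theorem 2.2 and its proof are otherwise unchanged.

We comment on the scope of the theorem.

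- **Timing.** Growing intervals, shrinking intervals and coin flips cannot improve on a constant period.
- **Unequal workers.** The budget is shared. It does not help to stagger the workers or to let some of them synchronize more often than others.
- **Other noise.** If we assume only $\mathbb E[\varepsilon\mid a]=0$ and $\mathbb E\,\varepsilon^2\|a\|^2<\infty$, the same proof gives optimality for the squared error weighted by $\mathbb E[\varepsilon^2aa^\top]$.
- **Cases not covered.** We do not treat sample-dependent times, decreasing stepsizes or server momentum. The asynchronous algorithm of [15] adds stale updates to a server variable, so it is not a protocol in our sense.

## 3 Proof Outline

The lemmas of this section are proved in Appendix A. For now, fix a deterministic protocol of any budget, and put

$$\Delta=KT-NH .$$

We bound the loss by an affine function of $\Delta$. The constants $c_1,c_2,\dots$ may have either sign, and they depend on neither $T$ nor the protocol. Lemmas 3.2 and 3.5 use the assumptions of Theorem 2.2.

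**Second moments.** Let $C_t^{kl}=\mathbb E(x_t^k-x^\star)(x_t^l-x^\star)^\top$, and define $\tilde C_t^{kl}$ in the same way from the $\tilde x_t^k$.

**Lemma 3.1.** *These matrices are symmetric and satisfy*

$$\tilde C_t^{kk}=\mathcal PC_{t-1}^{kk}+\Sigma,\qquad \tilde C_t^{kl}=\mathcal DC_{t-1}^{kl}\ \ (k\ne l),\qquad C_t^{kl}=\sum_{k',l'}(W_t)_{kk'}(W_t)_{ll'}\tilde C_t^{k'l'}.\tag{3}$$

*If $\eta\le\frac1{2L}$, then $\mathcal P$ is positive semidefinite. If also $\|\mathcal P\|<1$, all these matrices have norm at most some $\Gamma$ independent of $T$ and of the protocol.*

Thus $\Psi$ and $\Phi$ are the stationary second moments of a worker in periodic local SGD, just before and just after averaging. Our potential is the squared distance to their *sum*,

$$\Theta=\Phi+\Psi .$$

**Bounding a local run.** A *run* is the stretch of one worker between consecutive synchronizations, or from time $0$ to its first one. Suppose that a run has length $h$ and starts from the second moment $U$. It ends at $\mathcal P^hU+V_h$, and its total excess loss, multiplied by $2\eta^2\sigma^2$, is

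$$\ell_h(U)=\sum_{i=0}^{h-1}\langle\Sigma,\mathcal P^iU+V_i\rangle .$$

**Lemma 3.2.** *For all $h\ge1$ and all symmetric $U$,*

$$\ell_h(U)+\tfrac12\|U-\Theta\|^2-\tfrac12\|\mathcal P^hU+V_h-\Theta\|^2\ \ge\ \ell_H(\Phi)+\tfrac12\big(\|\Psi\|^2-\|\Phi\|^2\big)+c_1(h-H).$$

**Isolating the communication.** The operator $\mathcal D$ multiplies entry $(j,j')$ by $(1-\eta\lambda_j)(1-\eta\lambda_{j'})$. If we regard the moments at the ends of the runs as external inputs, the rest of (3) splits into scalar systems of the following form.

Fix $\delta\in(0,1]$. The inputs are a number $y_{k,t}$ for every synchronization and a vector $o\in\mathbb R^{K(K-1)}$. Start with a $K\times K$ array $X$ whose off-diagonal part is $o$. For $t=1,\dots,T$:

1. Multiply the off-diagonal entries by $\delta$.
2. Set $X_{kk}=y_{k,t}$ if $t\in\mathcal I_T^k$, and $X_{kk}=1$ otherwise.
3. Replace $X$ by $W_tXW_t^\top$, and record $y'_{k,t}=X_{kk}$ if $t\in\mathcal I_T^k$.

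Let $o'$ be the final off-diagonal part. If $t\notin\mathcal I_T^k$, then row $k$ and column $k$ of $W_t$ are unit vectors, so the placeholder $1$ affects no other entry. Hence $(y,o)\mapsto(y',o')$ is linear. Define

$$\gamma=\frac1{K-(K-1)\delta^H},\qquad \beta=\gamma\delta^H,\qquad \kappa=(K-1)\beta\log\tfrac1\delta .\tag{4}$$

In its steady state, periodic averaging multiplies a constant input by $\gamma$. The next lemma shows that, in geometric mean and up to boundary terms, no protocol with $\Delta=0$ shrinks its inputs more.

**Lemma 3.3.** *If $y$ and $o$ have positive entries, then*

$$\sum_{(k,t)}\log\frac{y'_{k,t}}{y_{k,t}}+\beta\sum_{k\ne l}\log\frac{o'_{kl}}{o_{kl}}\ \ge\ N\log\gamma-\kappa\Delta .$$

**From logarithms to squares.** The entries of a second moment matrix can have either sign, so Lemma 3.3 does not apply to them directly. We convert it into a quadratic inequality that holds for all real inputs.

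**Lemma 3.4.** *Let $S$ be a nonnegative $N\times N$ matrix with row and column sums at most $1$. Suppose that, for some $\gamma\in(0,1]$ and $r\in\mathbb R$,*

$$\sum_i\log\frac{(Sy)_i}{y_i}\ \ge\ N\log\gamma-r\qquad\text{for all }y\in(0,\infty)^N .$$

*Then for all $y\in\mathbb R^N$ and $\theta\in\mathbb R$,*

$$\|Sy-\theta\mathbf 1\|^2-\|y-\theta\mathbf 1\|^2\ \le\ \theta^2\left(N\,\frac{1-\gamma}{1+\gamma}+\frac{2\gamma r}{(1+\gamma)^2}\right).$$

Applying the last two lemmas to each entry $(j,j')$ bounds the effect of all synchronizations on the potential.

**Lemma 3.5.** *We have*

$$\sum_{(k,t)}\Big(\|C_t^{kk}-\Theta\|^2-\|\tilde C_t^{kk}-\Theta\|^2\Big)\ \le\ N\big(\|\Psi\|^2-\|\Phi\|^2\big)+c_2\Delta+c_3 .$$

**Proof of Theorem 2.2.** The operator $\frac1K\mathcal P^H+(1-\frac1K)\mathcal D^H$ has norm less than $1$, so (2) has a unique solution. By (3), the second moment of periodic local SGD at its averaging times converges geometrically to $\Phi$. This proves the upper bound.

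For the lower bound we may assume $\sigma>0$, since otherwise $\mathcal E^\star=0$. A deterministic protocol has $N$ runs, of total length $KT$. Summing Lemma 3.2 over them gives

$$\begin{aligned}2\eta^2\sigma^2KT\,\mathcal E_T&+\frac12\sum_{(k,t)}\Big(\|C_t^{kk}-\Theta\|^2-\|\tilde C_t^{kk}-\Theta\|^2\Big)+\frac12\sum_k\Big(\|C_0^{kk}-\Theta\|^2-\|C_T^{kk}-\Theta\|^2\Big)\\&\ge\ N\ell_H(\Phi)+\frac N2\big(\|\Psi\|^2-\|\Phi\|^2\big)+c_1\Delta .\end{aligned}$$

Apply Lemma 3.5. The terms containing $\|\Psi\|^2-\|\Phi\|^2$ cancel. Since $\ell_H(\Phi)=2\eta^2\sigma^2H\mathcal E^\star$ and $NH=KT-\Delta$, we obtain

$$T\mathcal E_T\ \ge\ T\mathcal E^\star+c_4\Delta-c_5 .\tag{5}$$

Now take any protocol with budget $1/H$. Replacing all its sets by $[T]$, while keeping the matrices, does not change the iterates. By doing this with a suitable probability we can arrange $\mathbb E\Delta=0$. Apply (5) conditionally on the protocol and take expectations. $\square$

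## 4 Numerical Illustration

Take $d=1$, $a\sim\mathcal N(0,1)$, $\sigma=2$, $\eta=\frac12$ and $K=3$. Then $\mathcal P=\frac34$, $\mathcal D=\frac14$ and $\Sigma=1$. The table lists $\lim_T\mathcal E_T$ for four protocols in which a worker synchronizes once per three steps in the long run. The values are computed from the stationary solutions of (3).

| Protocol | Long-run loss |
|---|---|
| All workers average every 3 steps | 0.808 |
| All workers average, with gaps alternating between 2 and 4 | 0.836 |
| All workers average with probability $1/3$ in each step | 0.957 |
| One pair averages every 2 steps, with the three pairs in rotation | 1.043 |

For comparison, the loss is $2$ without communication and $2/7$ with averaging in every step.

## 5 Large Stepsizes

Averaging can stabilize stepsizes for which $\|\mathcal P\|\ge1$. The protocol may then decide whether the method converges at all. We treat this regime under the assumption that, in an eigenbasis of $A$,

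$$\mathbb E[a_i^2a_ja_{j'}]=0\qquad\text{for all }i\text{ and all }j\ne j'.\tag{6}$$

This holds for centered Gaussian features with any covariance, for independent centered coordinates, and for one-hot features. Define the $d\times d$ matrices

$$P_{ij}=\mathbb E\big[(I-\eta aa^\top)_{ij}^2\big],\qquad D=(I-\eta A)^2,\qquad M=\tfrac1KP^H+\big(1-\tfrac1K\big)D^H,$$

and let $\rho$ be the largest eigenvalue of $M$.

**Theorem 5.1.** *Assume (6) and $0<\eta\le\frac1{2L}$. Every protocol with budget $1/H$ satisfies*

$$\max_k\ \mathbb E\|x_T^k-x^\star\|^2\ \ge\ \rho^{T/H}\min_j\,(x_0-x^\star)_j^2 .$$

*If $\sigma=0$, periodic local SGD satisfies*

$$\mathbb E\|x_T^k-x^\star\|^2\le\sqrt d\,\rho^{T/H}\|x_0-x^\star\|^2 .$$

In particular, if $\rho>1$, then every protocol with budget $1/H$ diverges in mean square from almost every starting point. For $a\sim\mathcal N(0,I)$, the optimal factor is

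$$\rho=\tfrac1K\big(1-2\eta+(d+2)\eta^2\big)^H+\big(1-\tfrac1K\big)(1-\eta)^{2H}.$$

**Remark 5.2 (The gradient structure is needed).** Periodic averaging is not optimal for general random linear recursions. On $\mathbb R^4$, let a local step multiply the first two coordinates by independent factors of mean $1$ and variance $\nu>0$, and then shift the coordinates cyclically. Each initial coordinate meets noise in two consecutive steps out of four.

Consider full averaging with gaps of at most $3$. Such a pair of steps multiplies the second moment by $g_2=(1+\nu/K)^2$ if an averaging separates them, and by $g_1=1+(2\nu+\nu^2)/K>g_2$ otherwise. With period $2$, two of the coordinates grow by $g_1^2$ per eight steps. Averaging at the times $0,1,3,6$ modulo $8$ has the same frequency, but every coordinate grows by only $g_1g_2$.

## 6 Conclusion

For least squares with a constant stepsize, periodic local SGD minimizes the long-run loss among all averaging protocols with the same number of synchronizations. The result holds instance by instance and gives the optimal value explicitly.

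We do not know whether Theorem 5.1 holds without (6), or whether the analogue of Corollary 2.3 holds for all feature distributions. Lemmas 3.3 and 3.4 concern only the communication pattern, so they may also be useful for other objectives.

## A Missing Proofs for the Long-Run Loss

**Proof of Lemma 3.1.** A local step maps the error $e=x-x^\star$ to $(I-\eta aa^\top)e+\eta\varepsilon a$. The recursion (3) follows from (1) and the independence of the samples. All $C_0^{kl}$ equal the same symmetric matrix, and (3) preserves symmetry. For symmetric $X$,

$$\langle X,\mathcal PX\rangle=\|X\|^2-2\eta\operatorname{tr}(AX^2)+\eta^2\,\mathbb E(a^\top Xa)^2\ \ge\ (1-2\eta L)\|X\|^2 .$$

Finally, let $\varrho=\max\{\|\mathcal P\|,\|\mathcal D\|\}<1$ and consider the norm $(\sum_{k,l}\|C^{kl}\|^2)^{1/2}$. A local step multiplies it by at most $\varrho$ and adds at most $\sqrt K\|\Sigma\|$. Mixing does not increase it, because $W_t$ has spectral norm $1$. So we can take

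$$\Gamma=K\|x_0-x^\star\|^2+\frac{\sqrt K\|\Sigma\|}{1-\varrho}.\qquad\square$$

The next lemma is used for both theorems.

**Lemma A.1.** *Let $\mathcal P$ be any self-adjoint positive semidefinite operator on a Euclidean space, and let $\Sigma$ be any vector. Define $V_h$ and $\ell_h$ as before, and put*

$$Q_h(Z,U)=\ell_h(U)+\langle Z,\mathcal P^hU+V_h\rangle .$$

*Then $Q_h$ is symmetric in its arguments. Let $\psi$ be a real function on a subset of the space. Suppose that for each $h\ge1$ the infimum*

$$m(h)=\inf_{Z,U}\ \big\{Q_h(Z,U)+\psi(Z)+\psi(U)\big\}$$

*over this subset is finite and is unchanged by the restriction $Z=U$. Then $m$ is a convex sequence. In particular, there is a slope $s$ with $m(h)\ge m(H)+s(h-H)$ for all $h\ge1$.*

*Proof.* Self-adjointness gives

$$Q_h(Z,U)=\ell_h(0)+\langle V_h,Z+U\rangle+\langle Z,\mathcal P^hU\rangle,$$

which is symmetric. Let $U^+=\mathcal PU+\Sigma$ and $h\ge2$. Splitting off the first step of a run gives

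$$Q_h(Z,U)=\langle\Sigma,U\rangle+Q_{h-1}(Z,U^+).$$

Doing so in both arguments gives

$$Q_{h+1}(U,U)=2\langle\Sigma,U\rangle+Q_{h-1}(U^+,U^+).$$

Therefore

$$Q_{h-1}(Z,Z)+Q_{h+1}(U,U)-2Q_h(Z,U)=\big\langle Z-U^+,\mathcal P^{h-1}(Z-U^+)\big\rangle\ \ge\ 0 .$$

It follows that

$$\big[Q_{h-1}(Z,Z)+2\psi(Z)\big]+\big[Q_{h+1}(U,U)+2\psi(U)\big]\ \ge\ 2m(h).$$

Taking the infimum over $Z$ and $U$ gives $m(h-1)+m(h+1)\ge2m(h)$. $\square$

**Proof of Lemma 3.2.** Take $\psi(U)=\frac12\|U-\Theta\|^2$. For every $Y$,

$$\min_Z\big\{\langle Z,Y\rangle+\psi(Z)\big\}=\tfrac12\|\Theta\|^2-\tfrac12\|Y-\Theta\|^2 .$$

Hence the left side of the lemma equals

$$\min_Z\big\{Q_h(Z,U)+\psi(Z)+\psi(U)\big\}-\tfrac12\|\Theta\|^2,$$

which is at least $m(h)-\frac12\|\Theta\|^2$.

The function in braces is a quadratic in $(Z,U)$ with Hessian

$$\begin{pmatrix}I&\mathcal P^h\\ \mathcal P^h&I\end{pmatrix}\succ0 .$$

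It is symmetric in $Z$ and $U$, so its unique minimizer has $Z=U$, and Lemma A.1 applies.

For $h=H$, both partial gradients at $(\Phi,\Phi)$ equal $\Psi+\Phi-\Theta=0$. Thus $m(H)-\frac12\|\Theta\|^2$ is the left side of the lemma at $h=H$ and $U=\Phi$. This value is $\ell_H(\Phi)+\frac12(\|\Psi\|^2-\|\Phi\|^2)$. $\square$

**Proof of Lemma 3.3.** All arrays stay positive. Let $\omega=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top$, and define

$$F(X)=\sum_{k,l}\omega_{kl}\log X_{kl}.$$

Consider one mixing step with $W=W_t$. The matrix $\omega$ commutes with $W$, and we write $\omega'=W\omega=\omega W$. By concavity of the logarithm,

$$F(WXW^\top)=\sum_{k,l}\omega_{kl}\log\sum_jW_{lj}(WX)_{kj}\ \ge\ \sum_{k,j}\omega'_{kj}\log(WX)_{kj}.$$

The numbers $W_{ki}\omega_{ij}/\omega'_{kj}$ sum to $1$ over $i$. A second use of concavity gives

$$\omega'_{kj}\log\frac{(WX)_{kj}}{\omega'_{kj}}\ \ge\ \sum_iW_{ki}\,\omega_{ij}\log\frac{X_{ij}}{\omega_{ij}} .$$

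Summing over $k$ and $j$, we get

$$F(WXW^\top)-F(X)\ \ge\ \sum_k\Big(\sum_j\omega'_{kj}\log\omega'_{kj}-\sum_j\omega_{kj}\log\omega_{kj}\Big).\tag{7}$$

If $t\notin\mathcal I_T^k$, the $k$-th term vanishes. Otherwise we use that row $k$ of $\omega'$ has sum $1+(K-1)\beta=K\gamma$. By convexity of $s\log s$, the $k$-th term is then at least

$$K\gamma\log\gamma-(K-1)\beta\log\beta=\log\gamma+(K-1)\beta\log\frac\gamma\beta=\log\gamma+\kappa H .$$

Each multiplication by $\delta$ changes the off-diagonal part of $F$ by $K(K-1)\beta\log\delta=-\kappa K$. The left side of the lemma is the sum of these $T$ changes and of the $T$ increments in (7). It is therefore at least

$$N(\log\gamma+\kappa H)-\kappa KT=N\log\gamma-\kappa\Delta.\qquad\square$$

**Proof of Lemma 3.4.** We may assume that all row and column sums are less than $1$. To see this, replace $(S,r)$ by $(\vartheta S,\,r-N\log\vartheta)$ and let $\vartheta\uparrow1$.

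*Step 1: the hypothesis also holds for $S^\top$.* The hypothesis excludes zero rows and zero columns. Given $z>0$, put $y_i=1/(S^\top z)_i$. Then $\sum_iz_i(Sy)_i=N$, so the AM–GM inequality gives

$$0\ \ge\ \sum_i\log\big(z_i(Sy)_i\big)\ \ge\ \sum_i\log(z_iy_i)+N\log\gamma-r .$$

This is the hypothesis for $S^\top$ at $z$.

*Step 2: a test vector.* Let

$$E=\begin{pmatrix}0&S^\top\\S&0\end{pmatrix},\qquad v=(I+E)^{-1}\mathbf 1=\sum_{n\ge0}E^{2n}(\mathbf 1-E\mathbf 1).$$

The matrix $E$ is symmetric with spectral norm less than $1$. The series shows that $v>0$, and then $\mathbf 1-v=Ev>0$.

Write $\operatorname{logit}s=\log\frac s{1-s}$ and $p=\frac1{1+\gamma}\in[\frac12,1)$, so that $\operatorname{logit}p=-\log\gamma$. Applying the hypothesis and Step 1 to the two halves of $v$ gives

$$\sum_{i=1}^{2N}(\operatorname{logit}v_i-\operatorname{logit}p)\ \le\ 2r .\tag{8}$$

*Step 3: bounding $\langle\mathbf 1,v\rangle$.* On $(0,1)$ define

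$$\chi(s)=p(1-p)(\operatorname{logit}s-\operatorname{logit}p)-(s-p),\qquad \chi'(s)=\frac{p(1-p)}{s(1-s)}-1 .$$

We have $\chi(p)=\chi'(p)=0$, and $\chi$ is convex on $[\frac12,1)$. So the function $G$ that equals $0$ on $[0,p]$ and $\chi$ on $[p,1)$ is convex and nonnegative. We claim that

$$\chi(s)\ \ge\ G(s)-G(1-s)\qquad\text{for }0<s<1.\tag{9}$$

There are three cases.

- For $s\ge p$, (9) is an equality.
- On $[1-p,p]$ the right side is $0$, while $\chi$ is nonincreasing and $\chi(p)=0$.
- For $s\le1-p$, (9) follows from $\chi(s)+\chi(1-s)=2\chi(\frac12)\ge0$.

Since $G(0)=0$ and the row sums of $E$ are at most $1$, Jensen's inequality gives

$$G(1-v_i)=G\big((Ev)_i\big)\le\sum_jE_{ij}G(v_j).$$

The column sums are also at most $1$, so $\sum_iG(1-v_i)\le\sum_iG(v_i)$. By (9), $\sum_i\chi(v_i)\ge0$. Together with (8), this yields

$$\langle\mathbf 1,v\rangle\ \le\ 2Np+2rp(1-p).\tag{10}$$

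*Step 4: conclusion.* As $I+E\succ0$, every $w\in\mathbb R^{2N}$ satisfies

$$\langle w,(I+E)w\rangle-2\theta\langle\mathbf 1,w\rangle\ \ge\ -\theta^2\langle\mathbf 1,v\rangle .$$

For $w=(y,\ \theta\mathbf 1-Sy)$, the left side equals

$$\|y-\theta\mathbf 1\|^2-\|Sy-\theta\mathbf 1\|^2-N\theta^2 .$$

The lemma follows from (10), since $2p-1=\frac{1-\gamma}{1+\gamma}$ and $p(1-p)=\frac\gamma{(1+\gamma)^2}$. $\square$

**Proof of Lemma 3.5.** Fix an entry $(j,j')$, and consider the scalar system with $\delta=(1-\eta\lambda_j)(1-\eta\lambda_{j'})\in(0,1)$. Write it as

$$\begin{pmatrix}y'\\o'\end{pmatrix}=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix}\begin{pmatrix}y\\o\end{pmatrix}.$$

This block matrix is nonnegative, with row and column sums at most $1$. To see this, give each synchronization $(k,t)$ a register that holds $y_{k,t}$ before time $t$ and $y'_{k,t}$ afterwards. Step $t$ multiplies the off-diagonal entries by $\delta$. It then applies a doubly stochastic block of $W_t\otimes W_t$ to these entries and the registers of time $t$. The block matrix is the product of these maps. Moreover, the row sums of $S_{22}$ are at most $\delta^T<1$.

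We remove the boundary terms by feeding $o'$ back into $o$. Define the nonnegative matrices

$$R=(I-S_{22})^{-1}S_{21},\qquad S=S_{11}+S_{12}R .$$

From $S_{21}\mathbf 1\le(I-S_{22})\mathbf 1$ we get $R\mathbf 1\le\mathbf 1$, and hence $S\mathbf 1\le\mathbf 1$. The transposed argument gives $S^\top\mathbf 1\le\mathbf 1$.

For $y>0$ and $\zeta>0$, choose $o=Ry+\zeta(I-S_{22})^{-1}\mathbf 1>0$. Then $o'=o-\zeta\mathbf 1\le o$, so the second sum in Lemma 3.3 is nonpositive. Letting $\zeta\to0$ shows that $S$ satisfies the hypothesis of Lemma 3.4 with $r=\kappa\Delta$.

By (2) and (4), $\Phi_{jj'}=\gamma\Psi_{jj'}$. Apply Lemma 3.4 with $\theta=\Theta_{jj'}=(1+\gamma)\Psi_{jj'}$. For every real $y$ it gives

$$\|Sy-\theta\mathbf 1\|^2-\|y-\theta\mathbf 1\|^2\ \le\ N\big(\Psi_{jj'}^2-\Phi_{jj'}^2\big)+2\gamma\kappa\Psi_{jj'}^2\,\Delta .\tag{11}$$

Now take $y_{k,t}=(\tilde C_t^{kk})_{jj'}$ and $o_{kl}=(C_0^{kl})_{jj'}$. By (3), the outputs are $y'_{k,t}=(C_t^{kk})_{jj'}$. The entries of $o$, $Ry$, $Sy$ and $y'$ are bounded by $\Gamma$ in absolute value. Since $y'-Sy=S_{12}(o-Ry)$, we have $\|y'-Sy\|_1\le2K^2\Gamma$. Replacing $Sy$ by $y'$ therefore changes the left side of (11) by at most $4K^2\Gamma(\Gamma+|\theta|)$. Summing over $(j,j')$ proves the lemma. $\square$

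**Proof of Corollary 2.3.** Condition on the protocol. Put $B=I-\eta A$ and $\bar e_t=\frac1K\sum_k(x_t^k-x^\star)$. Mixing preserves the mean, so

$$\bar e_{t+1}=B\bar e_t+\frac\eta K\sum_k\xi_t^k,\qquad \xi_t^k=(A-aa^\top)(x_t^k-x^\star)+\varepsilon a,$$

where $(a,\varepsilon)$ is the current sample of worker $k$. Summing the recursion gives

$$T(\hat x_T-x^\star)=(\eta A)^{-1}(I-B^T)\bar e_0+\frac1K\sum_k\sum_{t<T}A^{-1}(I-B^{T-1-t})\,\xi_t^k .$$

The $\xi_t^k$ are centered and uncorrelated. Their second moments are uniformly bounded by Lemma 3.1, and the powers of $B$ decay geometrically. Hence

$$\mathbb Ef(\hat x_T)-f^\star=\frac1{2K^2T^2}\sum_k\sum_{t<T}\mathbb E\langle\xi_t^k,A^{-1}\xi_t^k\rangle+O(T^{-2}).$$

Gaussian features satisfy $\mathbb E[aa^\top A^{-1}aa^\top]=(d+2)A$. Each summand therefore equals $d\sigma^2+2(d+1)(\mathbb Ef(x_t^k)-f^\star)$, and

$$\mathbb Ef(\hat x_T)-f^\star=\frac{d\sigma^2+2(d+1)\mathcal E_T}{2KT}+O(T^{-2}).$$

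Average over the protocol and apply Theorem 2.2. $\square$

## B Missing Proof for Large Stepsizes

**Proof of Theorem 5.1.** For a deterministic protocol, let $u_t^{kl}\in\mathbb R^d$ be the diagonal of $C_t^{kl}$. By (6), these vectors satisfy (3) with $P$, $D$ and the diagonal of $\Sigma$ in place of $\mathcal P$, $\mathcal D$ and $\Sigma$. They all start from the vector $u_0$ with entries $(x_0-x^\star)_j^2$.

For periodic local SGD with $\sigma=0$ we get $u_T^{kk}=M^{T/H}u_0$. The matrix $M$ is symmetric and nonnegative, so its spectral norm is $\rho$. The upper bound follows.

For the lower bound we may assume $u_0>0$. All coefficients of the recursion are nonnegative, so we may also assume $\sigma=0$.

*Normalization.* The matrix $P$ is symmetric and nonnegative. It is positive semidefinite, being the compression of $\mathcal P$ to diagonal matrices. Jensen's inequality gives $P_{jj}\ge D_{jj}>0$, and so $\rho\ge M_{jj}\ge D_{jj}^H$.

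Divide $P$ and $D$ by $\rho^{1/H}$, which divides $u_T^{kl}$ by $\rho^{T/H}$. From now on $\rho=1$ and $D_{jj}\in(0,1]$.

By the Perron–Frobenius theorem [1, Theorem 8.3.1], there is a nonzero $\varphi\ge0$ with $M\varphi=\varphi$. If $\varphi_i=0<\varphi_j$, then $0=(P^H)_{ij}\ge P_{ii}^{H-1}P_{ij}$. So the coordinates in the support of $\varphi$ evolve on their own, and we restrict attention to them. Then $\varphi>0$.

Put $\alpha_j=\varphi_j(P^H\varphi)_j$, and let $\gamma_j,\beta_j$ be given by (4) with $\delta=D_{jj}$. The equation $M\varphi=\varphi$ reads $\varphi_j=\gamma_j(P^H\varphi)_j$.

*Local runs.* We apply Lemma A.1 to $P$, with $\Sigma=0$ and $\psi(u)=-\sum_j\alpha_j\log u_j$ on positive vectors. We have

$$\min_{z>0}\big\{\langle z,P^hu\rangle+\psi(z)+\psi(u)\big\}=\sum_j\alpha_j\log\frac{(P^hu)_j}{u_j}+\sum_j(\alpha_j-\alpha_j\log\alpha_j).$$

This is bounded below in $u$, because $(P^hu)_j\ge P_{jj}^hu_j$. Replacing both $z$ and $u$ by the vector with entries $\sqrt{z_ju_j}$ preserves $\psi(z)+\psi(u)$. By the AM–GM inequality, it does not increase $\langle z,P^hu\rangle$. So the hypotheses of Lemma A.1 hold.

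The function in braces is convex in $(\log z,\log u)$, and for $h=H$ it is stationary at $z=u=\varphi$. We conclude that, for all $h\ge1$ and $u>0$,

$$\sum_j\alpha_j\log\frac{(P^hu)_j}{u_j}\ \ge\ -\sum_j\alpha_j\log\gamma_j+c_6(h-H).\tag{12}$$

*Telescoping.* Sum (12) over the $N$ runs. Then add Lemma 3.3 for each coordinate $j$, multiplied by $\alpha_j$. The terms $N\alpha_j\log\gamma_j$ cancel, and the logarithms along each worker telescope. This leaves

$$\sum_j\alpha_j\left(\sum_k\log\frac{(u_T^{kk})_j}{(u_0)_j}+\beta_j\sum_{k\ne l}\log\frac{(u_T^{kl})_j}{(u_0)_j}\right)\ \ge\ c_7\Delta .$$

For a protocol with budget $1/H$, arrange $\mathbb E\Delta=0$ as in Section 3. Take expectations and move them inside the logarithms by Jensen's inequality. All weights are positive, so $\mathbb E(u_T^{kl})_j\ge(u_0)_j$ for some $j,k,l$. Undoing the normalization, we obtain

$$\mathbb E\big[(x_T^k-x^\star)_j(x_T^l-x^\star)_j\big]\ \ge\ \rho^{T/H}(x_0-x^\star)_j^2 .$$

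The Cauchy–Schwarz inequality now gives the lower bound. $\square$
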